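# Approximating Treatment Time for Multileaf Collimators with Variable Set-Up Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the time needed to deliver an intensity matrix with a multileaf collimator when each set-up lasts as long as its longest leaf movement. Boland, Hamacher and Lenzen proposed this objective and left its minimization open. Let $A$ be the minimal beam-on time under the interleaf motion constraint, $\beta$ the time a leaf needs per column, and $B$ the time it needs to cross the field. We show that every matrix can be delivered in time $(\sqrt A+\sqrt B)^2$ if leaves may stop anywhere. For fixed $\beta$, the construction gives a polynomial 2-approximation among plans that start closed at the left edge and end closed at the right edge. If $1/\beta$ is an integer, this approximation stops only at column boundaries. Our main result is that the factor 2 is best possible for such plans unless P = NP, even though leaves may move back and forth. In the original model, where leaves stop at column boundaries and the end positions are free, every factor below 2 is NP-hard for each fixed $\beta$. Every constant factor is NP-hard in that model if $\beta$ is part of the input and numbers are written in binary.

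## 1 Introduction

Radiation therapy attacks a tumor with beams from several directions. To spare healthy tissue, the intensity of each beam is varied over its cross-section. This is done by a multileaf collimator (MLC), a bank of metal leaves that slide into the beam from the left and from the right. In step-and-shoot delivery the machine alternates between two activities.

(1) The beam is on and the leaves stand still. These periods add up to the **beam-on time**.

(2) The beam is off and the leaves move. These periods add up to the **set-up time**.

The patient must lie still during both, so the quantity to be minimized is their sum, the **treatment time**.

[Boland et al., 2002] proved that beam-on time can be minimized in polynomial time. In their conclusion they proposed charging each set-up $\beta$ times the largest displacement of a leaf. They regarded this as the more realistic model and left its solution as a major challenge. Its difficulty is that all leaf pairs share one sequence of pulses and pauses. A pause needed by one leaf delays all the others, and a pulse reaches every open row.

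We determine what the minimal beam-on time $A$ and the crossing time $B$ reveal about treatment time. A plan that takes the closed leaves from one edge of the field to the other needs time at least $A+B$. If leaves may stop anywhere, time $(\sqrt A+\sqrt B)^2$ always suffices. For every fixed ratio $A/B\le1$, it is NP-hard to decide which of these two bounds is nearly attained. For $A/B\le1/4$ this remains true with no condition on where the leaves start and finish.

Section 2 describes the model and earlier work. Section 3 proves the upper bound and derives the 2-approximation for edge-to-edge plans. Section 4 introduces the alignment problem behind our reductions. Section 5 uses it to exclude every constant factor in the original model, for binary input that includes $\beta$. Sections 6 and 7 prove that the factor 2 cannot be improved, for any fixed $\beta$ and polynomially bounded intensities, unless P = NP.

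## 2 Treatment Time with Variable Set-Ups

Let $\mathcal I=(I_{ij})$ be a nonzero $m\times n$ matrix of nonnegative integers. We identify column $j$ with the interval $(j-1,j)$. A **configuration** places the leaves of row $i$ at positions $0\le l_i\le r_i\le n$ and exposes the points between them. The **interleaf motion constraint** is

$$l_i\le r_{i+1},\qquad l_{i+1}\le r_i\qquad(1\le i<m).\tag{1}$$

A **plan** is a finite sequence of configurations $(l^t,r^t)$ with real weights $\alpha_t\ge0$ such that

$$\sum_{t:\ l_i^t<x<r_i^t}\alpha_t=I_{ij}$$

for all $i,j$ and all but finitely many $x\in(j-1,j)$. Its beam-on time is $\sum_t\alpha_t$, and its **travel** is

$$\sum_t\ \max_i\max\{|l_i^{t+1}-l_i^t|,\ |r_i^{t+1}-r_i^t|\}.$$

Its treatment time is the beam-on time plus $\beta$ times the travel, where $\beta>0$ is rational. We write $A$ for the minimal beam-on time and put $B=\beta n$.

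We distinguish three classes of plans.

- In a **grid plan** all positions are integers. The problem of [Boland et al., 2002] is to minimize treatment time over grid plans. (Their right leaf position is our $r_i+1$.)
- In a **crossing plan** all leaves start at $0$ and finish at $n$. Their motion in between is arbitrary. Every crossing plan takes time at least $A+B$.
- A **sweep** is a crossing plan in which no leaf moves left.

Minimizing beam-on time first can give a very poor sweep.

**Example 2.1** *Take the rows $(i,0,\dots,0,k-i)$ for $i=1,\dots,k-1$, with a row $(k,\dots,k)$ between consecutive ones. Then $A=k$. In a sweep with beam-on time $k$, every row is open during every pulse. The $i$-th of the listed rows must therefore move from the first column to the last after exactly $i$ units of beam-on time. The travel is at least $(k-1)(n-1)$. For $k=n=100$ and $\beta=1$, the treatment time is at least $9901$. The sweep of Section 3 takes at most $400$.*

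Minimal beam-on time under (1) is well understood through the work of [Kamath et al., 2003], [Baatar et al., 2005] and [Kalinowski, 2005]. For constant set-up times, [Baatar et al., 2005] proved NP-hardness and [Bansal et al., 2006] proved APX-hardness. Logarithmic approximations for the number of set-ups, without (1), are due to [Luan et al., 2007] and [Biedl et al., 2011].

For variable set-up times, [Siochi, 1999] gave a heuristic for the combined objective. [Dai and Hu, 1999] reorder a given decomposition by simulated annealing. [Lust and Teghem, 2010] review travelling salesman approaches and develop a multiobjective local search. We know of no earlier approximation guarantee or inapproximability bound for this objective.

## 3 A Sweep Algorithm

We begin with the known description of $A$ by difference constraints (see [Kamath et al., 2003], [Kalinowski, 2005]). Given a plan with beam-on time $T$, choose a point $x_j$ in each column that is not a leaf position. Let $F_{ij}$ be the total weight of the configurations with $l_i<x_j$, and $G_{ij}$ the total weight of those with $r_i<x_j$. Then

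$$F-G=\mathcal I,\quad 0\le G_{ij},\quad F_{ij}\le T,\quad F_{ij}\le F_{i,j+1},\quad G_{ij}\le G_{i,j+1},\quad G_{i\pm1,j}\le F_{ij}.\tag{2}$$

After $G$ is eliminated, these are difference constraints with integer data. A longest path computation finds the least feasible $T$, which is an integer, together with an integer solution.

Conversely, an integer solution gives a grid plan with beam-on time $T$. For $t=1,\dots,T$, give weight 1 to the configuration $l_i=|\{j:F_{ij}<t\}|$, $r_i=|\{j:G_{ij}<t\}|$. Thus the least feasible $T$ equals $A$.

Fix an integer solution with $T=A$ and a rational number $\theta>0$. Delaying both leaves of a pair by the same linear function is the sliding window idea of dynamic delivery ([Spirou and Chui, 1994]). We show that sampling such a motion at integer times gives an exact step-and-shoot plan.

Put $E=A+n/\theta$. For $0\le t\le E$ define

$$
\begin{aligned}
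l_i(t)&=\text{length of }\{x\in(0,n]:F_{i\lceil x\rceil}+x/\theta\le t\},\\
r_i(t)&=\text{length of }\{x\in(0,n]:G_{i\lceil x\rceil}+x/\theta\le t\}.
\end{aligned}
$$

By (2), these sets are initial intervals, $l_i(t)\le r_i(t)$, and (1) holds. Each position increases from $0$ to $n$ with slope at most $\theta$.

Use the configurations at the integers $0<t<E$ with weight 1, and those at $0$ and $E$ with weight 0. A point $x$ of column $j$ that is not a leaf position is exposed in row $i$ exactly when

$$G_{ij}+x/\theta\le t<F_{ij}+x/\theta.$$

This interval lies in $(0,E)$ and contains exactly $I_{ij}$ integers. We therefore have a sweep with beam-on time $\lceil E\rceil-1$ and travel at most $\theta E$.

Explicitly,

$$l_i(t)=\sum_j\min\{1,\max\{0,\theta(t-F_{ij})-(j-1)\}\},$$

and similarly for $r_i(t)$. So all positions used are integers if $\theta$ is an integer. Each leaf moves only during $n$ intervals of $t$, each of length $1/\theta$. After equal consecutive configurations are merged, $O(mn(1+1/\theta))$ remain, and they can be listed directly. This proves the first theorem.

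**Theorem 3.1** *For every rational $\theta>0$ there is a sweep with integer weights, beam-on time at most $\lceil A+n/\theta\rceil-1$, and travel at most $n+\theta A$. It is a grid plan if $\theta$ is an integer. It can be computed in time polynomial in the input length and $1/\theta$.*

The choices $\theta=n/\lceil\sqrt{AB}\rceil$, $\theta=1/\beta$ and $\theta=\lceil1/\beta\rceil$ give the following bounds.

**Corollary 3.2**

*(1) There is a sweep with treatment time at most $(\sqrt A+\sqrt B)^2$.*

*(2) For fixed $\beta$, a sweep with treatment time at most $2(A+B)$ can be found in polynomial time. It is a grid plan if $1/\beta$ is an integer.*

*(3) For any $\beta$, a grid sweep with treatment time at most $(2+\beta)A+2B$ can be found in polynomial time.*

Parts (2) and (3) give factors $2$ and $2+\beta$ among crossing plans. Now suppose that some row increases at two column boundaries a distance $w$ apart. Its left leaf must visit both, so every plan takes time at least $A+\beta w$. The same factors, multiplied by $n/w$, then hold against all plans.

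## 4 An Alignment Problem

Suppose that each of several rows is a subsequence of a **master row** $(c_1,c_2,\dots)$. Let $y_u(t)$ be the number of the first $t$ master entries that row $u$ retains. Leaves at $y_u(t-1)$ and $y_u(t)$ expose the entry corresponding to $c_t$ if it is retained, and are closed otherwise. This gives a simple way to deliver the rows together.

**Lemma 4.1** *The positions $(y_u(t-1),y_u(t))$ with weights $c_t$ deliver all the rows. In each step every leaf moves right by 0 or 1. Constraint (1) need not hold.*

The approximability of common supersequences was studied by [Jiang and Li, 1995]. Lower bounds for supersequences do not transfer directly to plans, because an MLC can split an entry over many pulses and can return to it later. We therefore start from a different problem.

A **pattern system** consists of finite sets $U$ and $\Omega$, an integer $K$, and sets $S_u(j)\subseteq\Omega$ for $u\in U$ and $j\in\mathbb Z$. These sets have period $K$ in $j$ and a common size $S>0$. The elements of $\Omega$ are called **sites**.

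The system is **$\eta$-aligned** if there are offsets $o_u\in\{0,\dots,K-1\}$ such that

$$X(t):=\bigcup_uS_u(t-o_u)\quad\text{satisfies}\quad|X(t)|\le\eta|\Omega|\quad\text{for all }t.\tag{3}$$

It is **$\eta$-scattered** if, for uniformly random $u$,

$$\mathbb E_u\max_j\frac{|S_u(j)\cap X|}{S}\le\frac{|X|}{|\Omega|}+\eta\quad\text{for all }X\subseteq\Omega.\tag{4}$$

We show that these cases are NP-hard to distinguish. The proof uses the Fourier method of [Håstad, 2001], the doubled labels of covering PCPs ([Guruswami et al., 2002], [Dinur and Kol, 2013]), and the product set system of [Feige, 1998].

A **label cover** instance is a biregular bipartite multigraph on $V\cup W$, with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $e=(v,w)$ if $\pi_e(\sigma(w))=\sigma(v)$. For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than a fraction $\delta$ of the edges ([Arora et al., 1998], [Raz, 1998]; for regularity see [Feige, 1998]).

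Fix $0<\eta<1/2$. Put $R=\lceil6/\eta\rceil$ and $\ell=9R/\eta^2$. Choose a prime $q>R$ and a number $\delta>0$ with

$$R^6\ell^4(1/q+\sqrt\delta)\le\eta/3.\tag{5}$$

**Construction.** Write $[R]=\{1,\dots,R\}$ and $\Gamma=\mathbb Z_q^{\Sigma\times\{1,2\}}$. We regard a function on $\Sigma$ as an element of $\Gamma$ that ignores its second argument. Fix a coordinate $*$ and put $z^\circ=z-z(*)$ for $z\in\Gamma$. A **variable** is a tuple $(i,\lambda,w,z^\circ)$ with $i,\lambda\in[R]$ and $w\in W$.

A **noise vector** $\xi\in\Gamma$ is drawn as follows. Independently for each label, one of its two coordinates is chosen at random and given a uniform value. The other coordinate is zero.

Let $U$ be the set of equally likely outcomes of the following independent random choices:

- a vertex $v\in V$ and a function $f\in\mathbb Z_q^\Sigma$;
- for each $i\in[R]$, an edge $e_i=(v,w_i)$ at $v$ and a function $g_i\in\mathbb Z_q^\Sigma$;
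- for each $i,\lambda\in[R]$, a noise vector $\xi_{i\lambda}$.

For an outcome $u$ put

$$z_{i\lambda}=g_i+\lambda(f\circ\pi_{e_i})+\xi_{i\lambda},\qquad x_{i\lambda}=(i,\lambda,w_i,z_{i\lambda}^\circ).$$

The variable $x_{i\lambda}$ is uniform among the variables with indices $i,\lambda$. Let $K=q^{R+1}$. If $j\bmod K$ has base-$q$ digits $j_0,\dots,j_R$, lowest first, then $u$ **requests** for $x_{i\lambda}$ the value

$$a_{i\lambda}(j)=j_i+\lambda j_0-z_{i\lambda}(*)\in\mathbb Z_q.$$

The sites are the pairs $(x,\chi)$ of a variable and a map $\chi:\mathbb Z_q\to[R]$. Define

$$H(x,a)=\{(x,\chi):\chi(a)=1\},\qquad S_u(j)=\bigcup_{i,\lambda}H(x_{i\lambda},a_{i\lambda}(j)).$$

The construction has polynomial size, and $S\le|\Omega|/R\le\eta|\Omega|$.

**Satisfiable instances.** Let $\sigma$ satisfy every edge. Choose $o_u$ so that $-o_u\bmod K$ has the digits $f(\sigma(v)),g_1(\sigma(w_1)),\dots,g_R(\sigma(w_R))$. For each $i,\lambda$ there is a $b\in\{1,2\}$ with $\xi_{i\lambda}(\sigma(w_i),b)=0$. Hence

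$$a_{i\lambda}(t-o_u)=t_i+\lambda t_0+c+z_{i\lambda}^\circ(\sigma(w_i),b),$$

where $c\in\{0,1\}$ is the carry into digit $i$. For a fixed $t$, at most four values are thus requested for each variable. So $|X(t)|\le4|\Omega|/R$, and (3) holds.

**Instances of value at most $\delta$.** Fix $X\subseteq\Omega$. Let $\mu_x$ be its density among the sites of variable $x$, and $\mu_{x,a}$ its density in $H(x,a)$. The events $\chi(a)=1$ are independent, so Bessel's inequality gives $\sum_a(\mu_{x,a}-\mu_x)^2\le R$. Call $a$ **listed** for $x$ if $\mu_{x,a}>\mu_x+\eta/3$. Each variable has at most $\ell$ listed values.

Call $u$ **lucky** if, for some $j$, four of its requests are listed and have indices

$$(i,\lambda_1),\ (i,\lambda_2),\ (i',\lambda_3),\ (i',\lambda_4),\qquad i\ne i',\quad\lambda_1\ne\lambda_2,\quad\lambda_3\ne\lambda_4.$$

If $u$ is not lucky, fewer than $2R$ of its $R^2$ requests are listed for each $j$. The left side of (4) is therefore at most

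$$|X|/|\Omega|+\eta/3+2/R+\Pr[u\text{ is lucky}].$$

It remains to bound the last term by $\eta/3$.

Fix the six indices. For an assignment $\psi$ of values to variables, put $\Psi_{i\lambda w}(z)=\psi(i,\lambda,w,z^\circ)+z(*)$. Let $\Psi_1,\dots,\Psi_4$ be the values $\Psi_{i\lambda w_i}(z_{i\lambda})$ at the four index pairs. If $\psi$ takes the four requested values, then

$$\frac{\Psi_1-\Psi_2}{\lambda_1-\lambda_2}=\frac{\Psi_3-\Psi_4}{\lambda_3-\lambda_4},\tag{6}$$

since both sides equal $j_0$. An assignment drawn at random from the lists takes four given listed values with probability at least $\ell^{-4}$. By (5), it suffices to show that every $\psi$ satisfies (6) with probability at most $1/q+\sqrt\delta$ over $u$.

Let $\zeta=e^{2\pi\sqrt{-1}/q}$, and expand the indicator of (6) in characters. The trivial character contributes $1/q$. Given $v$ and $f$, the two sides of (6) are independent. By Cauchy–Schwarz, it is enough to prove for every $c\ne0$ that

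$$\mathbb E_{v,f}|\Phi_v(f)|^2\le\delta,\qquad\text{where }\Phi_v(f)=\mathbb E\big[\zeta^{c(\Psi_1-\Psi_2)}\mid v,f\big].\tag{7}$$

For $k=1,2$ and $g\in\mathbb Z_q^\Sigma$, put $h_{wk}(g)=\mathbb E_\xi\,\zeta^{c\Psi_{i\lambda_kw}(g+\xi)}$. Since $h_{wk}(g+1)=\zeta^ch_{wk}(g)$, the Fourier coefficient $\hat h_{wk}(y)$ vanishes unless the coordinates of $y$ sum to $c$.

Averaging over the noise multiplies a character $y'$ of $\Gamma$ by

$$\prod_{s\in\Sigma}\tfrac12\big(\mathbf 1[y'(s,1)=0]+\mathbf 1[y'(s,2)=0]\big).$$

Let $|y|$ be the size of the support of $y$. Then $\hat h_{wk}(y)$ is the average of $2^{|y|}$ Fourier coefficients of a function of modulus one, and different $y$ use disjoint sets of coefficients. Parseval's identity gives $\sum_y2^{|y|}|\hat h_{wk}(y)|^2\le1$. The numbers $p_w(y)=|\hat h_{w1}(y)\hat h_{w2}(y)|$ therefore satisfy $\sum_y|y|\,p_w(y)\le1$.

Let $\pi_ey$ be obtained by summing $y$ over the fibers of $\pi_e$. Then

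$$\Phi_v(f)=\mathbb E_{e=(v,w)}\sum_y\hat h_{w1}(y)\overline{\hat h_{w2}(y)}\,\zeta^{(\lambda_1-\lambda_2)\langle\pi_ey,f\rangle}.$$

For independent edges $e=(v,w)$ and $e'=(v,w')$ it follows that

$$\mathbb E_{v,f}|\Phi_v(f)|^2\le\mathbb E_{v,e,e'}\sum_{\pi_ey=\pi_{e'}y'}p_w(y)p_{w'}(y').\tag{8}$$

Label each $w$ at random, giving label $s$ probability at least $\sum_{y:y(s)\ne0}p_w(y)$. This is possible because these numbers sum to at most 1. Label $v$ by choosing a random edge $e'=(v,w')$ and projecting an independent sample for $w'$.

In every nonzero term of (8) we have $\pi_ey\ne0$, so the supports of $y$ and $y'$ contain labels with equal projections. The expected fraction of satisfied edges is thus at least the right side of (8). This proves (7), and with it the result of this section.

**Lemma 4.2** *For every fixed $0<\eta<1/2$ it is NP-hard to distinguish $\eta$-aligned from $\eta$-scattered pattern systems with $S\le\eta|\Omega|$.*

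## 5 Hardness of Approximating Leaf Travel

We now exclude every constant factor for grid plans. Take a system from Lemma 4.2 with $\Omega=\{1,\dots,N\}$. Put

$$w=2\lfloor\eta N\rfloor,\qquad n=Kw,\qquad H=\lceil n/\eta\rceil+2,\qquad T=2K\sum_{\omega=1}^NH^\omega.$$

Row $u$ consists of $K$ sections of $w$ columns, numbered from 0. Section $j$ contains the two entries $H^\omega,0$ for each $\omega\in S_u(j)$ in increasing order, and is filled up with zeros. Between consecutive rows we place a constant row with entries $T$.

Suppose the system is aligned. Form a master row from $2K$ parts, numbered from 0. Part $t$ contains $H^\omega,0$ for each $\omega\in X(t)$ in increasing order, followed by $w$ zeros. The master has length at most $4n$ and sum at most $T$. Section $j$ of row $u$ is a subsequence of part $j+o_u$.

Start with all leaves at 0 and open the constant rows fully, which ensures (1). Apply a pulse equal to $T$ minus the sum of the master. Then run the sequence of Lemma 4.1, and finally move all leaves to $n$. This is a grid sweep with beam-on time $T$ and travel at most $6n$.

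Suppose instead that the system is scattered, and consider any grid plan with travel $L\le n/\eta$. Merge equal consecutive configurations, so that fewer than $H$ remain. Say that a configuration has **type** $\omega$ if its weight lies in $(H^{\omega-1},H^\omega]$. Every entry $H^\omega$ must be exposed by a configuration of type $\omega$, and we say that this configuration **serves** it. The left leaf is then at the left edge of the entry, because the entry follows a zero or the boundary.

Group the configurations according to the interval $[iw,(i+1)w)$ that contains the travel made so far. There are at most $L/w+1$ groups. Each has at most $w$ configurations, so its set of types has density at most $2\eta$. Within a group each leaf moves by less than $w$, so entries of at most two sections of each row are served.

By (4), a group serves at most $6\eta S$ entries per row on average. Each row has $KS$ positive entries, so $K\le6\eta(L/w+1)$. Every grid plan therefore has travel at least $(1/(6\eta)-1)n$.

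For treatment time, set $\beta=T$. The two cases then give at most $7nT$ and at least $(1/(6\eta)-1)nT$. Since $\eta$ is arbitrary, we obtain the following theorem.

**Theorem 5.1** *With numbers written in binary, the minimal travel of a grid plan is NP-hard to approximate within any constant factor. The same holds for the minimal treatment time of a grid plan when $\beta$ is part of the input. Both statements also hold for crossing grid plans.*

## 6 Rows That Are Hard to Deliver Together

For fixed $\beta$ we cannot separate sites by the sizes of their entries. We construct instead many short rows such that, at any moment of a plan, only a bounded number of them can be delivered noticeably faster than the bound of Corollary 3.2(1).

The widely separated frequencies below come from [Bukh and Ma, 2014]. The variance argument and the use of an outer code follow [Guruswami et al., 2020], and the greedy code follows [Schulman and Zuckerman, 1999]. What has to be added here is the treatment of leaves that turn back.

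Let $\beta=1$ and fix a rational $\rho>0$. Put

$$\kappa=(1+\sqrt\rho)^2,\qquad\kappa'=\lceil\kappa\rceil+1.$$

Let $\varepsilon$ be the reciprocal of an integer, with $\varepsilon\le1/(10\kappa)$ and $(1-3\varepsilon)\kappa\ge1$. Every sweep is called **admissible**. So is every crossing plan if $\rho\le1$, and every plan if $\rho\le1/4$.

We run a plan in real time from time 0, moving each leaf uniformly during each set-up. No leaf exceeds speed 1. In a given row, "the leaf" means its left leaf, and $\nu(Z)$ is the time it spends in a set $Z$ of positions. The row is **forward** if the leaf does not finish to the left of its starting point.

**Teeth and combs.** Let $M$ be a large even integer, depending only on $\varepsilon$ and $\rho$, such that $\rho M$ is an integer. A **tooth** of size $p$ consists of $p$ columns. Its column number $p/2$, the **spike**, has entry $\rho p$, and its other entries are zero.

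For an integer $Q$ to be chosen later, put $D=M^{2Q+1}$. For $c\in[Q]$, **comb** $c$ consists of $D$ columns filled with teeth of size $M^{2c-1}$. Every comb has at least $M^2$ teeth.

Fix an admissible plan. Let $\phi(t)$ be 1 while the beam is on and 0 otherwise. The **cells of level $c$** are the time intervals $[kM^{2c},(k+1)M^{2c})$. Let $\phi_c$ be obtained by averaging $\phi$ over each of them.

Put $J_i=[iD,(i+\kappa')D)$. Call $c$ **active at $i$** if

$$\int_{J_i}|\phi_{c-1}-\phi_c|>|J_i|/M^2.$$

The functions $\phi_{c-1}-\phi_c$ are orthogonal on $J_i$, and their squared norms sum to at most $|J_i|$. Hence at most $M^4$ values of $c$ are active at $i$.

Suppose comb $c$ occupies $[x,x+D)$ in a forward row, and let $i=\lfloor\nu[0,x)/D\rfloor$. We claim that

$$\nu[x,x+D)\ge D,\quad\text{and}\quad\nu[x,x+D)\ge(1-\varepsilon)\kappa D\ \text{ unless $c$ is active at $i$.}\tag{9}$$

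Write $p=M^{2c-1}$ and $d=p/M$. Each spike follows a zero entry, so the leaf spends beam-on time at least $\rho p$ in its closed interval. In particular, the leaf passes over all of every **inner** tooth, meaning every tooth of the comb except the first and last. Each inner tooth takes time at least $(1+\rho)p$. For large $M$ this proves the first inequality.

For the second, assume that $c$ is not active at $i$ and that $\nu[x,x+D)<\kappa D$. A **cut point** is a point that the leaf passes exactly once and does not occupy in any configuration. Since the row is forward, the leaf lies left of a cut point $y$ before time $\nu[0,y)$ and right of it afterwards.

Consider an inner tooth without a cut point. Almost all its points are passed at least twice, and at least three times in a crossing plan. In a sweep there is no such tooth. Now $\rho+2\ge\kappa$ for $\rho\le1/4$, and $\rho+3\ge\kappa$ for $\rho\le1$. So such a tooth takes time at least $\kappa p$.

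Among the teeth that contain cut points, we discard three kinds.

- Discard the first and the last. Every other one is visited only between the passages of two cut points of the comb, hence only during $J_i$.
- Discard those whose visits do not all lie in one cell of level $c$. At most two teeth with cut points have visits on both sides of a given time, since a cut point in the middle one of three separates the visits to the other two. So at most $2\kappa'D/(Mp)$ teeth are lost.
- Discard those for which the integral of $|\phi_{c-1}-\phi_c|$ over the visiting times exceeds $d$. Since $c$ is not active, at most $\kappa'D/(Mp)$ teeth are lost.

Let $Z$ be a remaining tooth, and let $\mu$ be the value of $\phi_c$ during its visits. Cells of level $c-1$ have length $d$. Let $T_1$ be the union of those in which the leaf touches the spike of $Z$. Let $T_2$ be the union of those in which it touches a point of $Z$ farther than $d$ from the spike and from both ends of $Z$.

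By the speed limit, $T_1$ and $T_2$ are disjoint, and the leaf stays in $Z$ during both. The points defining $T_2$ have total length at least $p-5d$ and must all be passed. Therefore

$$\rho p\le\int_{T_1}\phi\le\mu|T_1|+d,\qquad p-5d\le\int_{T_2}(1-\phi)\le(1-\mu)|T_2|+d.$$

Cauchy–Schwarz now gives

$$\nu(Z)\ge|T_1|+|T_2|\ge\Big(\sqrt{\mu|T_1|}+\sqrt{(1-\mu)|T_2|}\Big)^2\ge p\Big(\sqrt{\rho-1/M}+\sqrt{1-6/M}\Big)^2.$$

The discarded teeth and the two outer teeth form a fraction of at most $4/M^2+3\kappa'/M$. This proves (9) for $M$ large enough, independently of $Q$.

**Blocks.** Put $R=\lceil2\kappa'M^4/\varepsilon\rceil+1$ and choose $Q$ with $Q^{\varepsilon/R}\ge8$. Given $P\ge2$, let $\ell=\lceil\log_2P\rceil$. A word in $[Q]^\ell$ has a common subsequence of length at least $\varepsilon\ell/R$ with at most

$$4^\ell Q^{\ell-\varepsilon\ell/R}\le Q^\ell/2^\ell$$

words. Greedy selection therefore finds, in time polynomial in $P$, a set of $P$ words no two of which have such a subsequence. Replace each letter $c$ by comb $c$. This gives **blocks** $Z_0,\dots,Z_{P-1}$, each with $b=\ell D$ columns and entry sum $\rho b$.

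Let $\Lambda_i$ be the set of those $z$ for which a copy of $Z_z$ occupies some $[x,x+b)$ in a forward row with

$$\lfloor\nu[0,x)/b\rfloor=i,\qquad\nu[x,x+b)<(1-2\varepsilon)\kappa b.$$

At least $\varepsilon\ell$ combs of such a copy take less than $(1-\varepsilon)\kappa D$. By (9), they yield a set $Y_z$ of at least $\varepsilon\ell$ pairs $(i',c)$ with $c$ active at $i'$ and $i\ell\le i'<(i+\kappa')\ell$. There are at most $\kappa'M^4\ell$ such pairs in all.

The index $i'$ increases strictly along a block, again by (9). Pairs common to $Y_z$ and $Y_{z'}$ thus form a common subsequence of the two words. If $\Lambda_i$ had $R$ members, the union of their sets would have size at least

$$R\varepsilon\ell-\binom R2\frac{\varepsilon\ell}R\ge\frac{R\varepsilon\ell}2>\kappa'M^4\ell,$$

which is impossible. We record the outcome.

**Lemma 6.1** *For every admissible plan there are lists $\Lambda_0,\Lambda_1,\dots$ of size at most $R$, where $R$ does not depend on $P$, with the following property. If $Z_z$ occupies $[x,x+b)$ in a forward row, then $\nu[x,x+b)\ge b$. Moreover $\nu[x,x+b)\ge(1-2\varepsilon)\kappa b$ unless $z\in\Lambda_{\lfloor\nu[0,x)/b\rfloor}$.*

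## 7 Optimality of the Factor 2

We keep the notation of Section 6. Each pattern row will repeat the same sequence of blocks, interrupted by sparse gaps at many scales. In an aligned system the rows can cross their gaps together. In a scattered system the gaps force the rows out of step, and Lemma 6.1 makes this expensive.

**Construction.** Put

$$\gamma=\frac{\varepsilon^2}{2R\kappa},\qquad h=\lceil8/\gamma\rceil,\qquad k=\Big\lceil\frac{8R\kappa}{\varepsilon\gamma}\Big\rceil,\qquad\eta=\frac\varepsilon k\le\frac\gamma4.$$

Take a system from Lemma 4.2 with $\Omega=\{0,\dots,N-1\}$. Define

$$C_s=(20\kappa'hN)^s,\qquad P=C_{k+1},\qquad L=KP/\varepsilon,\qquad\Delta=\varepsilon Lb,\qquad n=Lb+\Delta.$$

The **pattern row** of $u$ has the block $Z_{x\bmod P}$ at place $x$, for $0\le x<L$. For each $s\in[k]$, insert a **gap** of $C_sb$ zero columns before place $x$ whenever

$$C_s\mid x\quad\text{and}\quad(x/C_s)\bmod N\in S_u(\lfloor x/P\rfloor).\tag{10}$$

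The gaps occupy at most $k\eta Lb=\Delta$ columns. Pad the row with zeros to length $n$.

Let $(c_1,\dots,c_n)$ be the row consisting of the blocks $Z_{x\bmod P}$ for $0\le x<L+KP$, without gaps. Between consecutive pattern rows put a **separator row** whose $j$-th entry is $\sum_{|z-j|\le\Delta}c_z$. Since $k$ is constant, the matrix has polynomial size.

**Aligned systems.** Form a master row by inserting gaps into $(c_1,\dots,c_n)$ according to (10), with $X(\cdot)$ in place of $S_u(\cdot)$. By (3), its length is at most $(1+\varepsilon)n$. Pattern row $u$, without its padding, is a subsequence of the master: send place $x$ to place $x+o_uP$. Deliver the pattern rows by Lemma 4.1.

Let $z(t)$ count the block columns among the first $t$ master columns. Row $u$ omits $\Delta$ block columns and has at most $\Delta$ gap columns, so $|y_u(t)-z(t)|\le\Delta$. In step $t$, open every separator on

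$$[z(t)-\Delta-1,\ z(t)+\Delta]\cap[0,n].$$

This interval contains every $y_u(t)$, so (1) holds. Gap columns have weight zero, so the separators receive exactly their entries.

The move from the all-zero configuration and the final move to $n$ cost at most $\Delta+1$ each. We obtain a grid sweep with integer weights and

$$\text{beam-on time}=\rho n,\qquad\text{travel}\le(1+4\varepsilon)n.\tag{11}$$

For any pattern system, the same construction with zero offsets has beam-on time $\rho n$. On the other hand, no pulse exposes two spikes of one row. So in all cases

$$(1-\varepsilon)\rho n\le\rho Lb\le A\le\rho n.$$

**Scattered systems.** Suppose that an admissible plan takes less than $(1-4\varepsilon)\kappa Lb$. We derive a contradiction in four steps. We may assume that at least half the pattern rows are forward. This is automatic for a crossing plan, and otherwise we can reverse the plan.

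For a forward row $u$ put $\tau_u(x)=\nu[0,y)/b$, where $y$ is the left end of the block at place $x$. For $x=L$, use the right end of the last block. Let $g_u(x)b$ be the total length of the gaps just before place $x$, with $g_u(L)=0$.

Call $x$ a **hit** of $u$ if $x\bmod P\in\Lambda_{\lfloor\tau_u(x)\rfloor}$. The leaf must pass every gap between two blocks, so Lemma 6.1 gives

$$\tau_u(x+1)-\tau_u(x)\ge g_u(x+1)+\begin{cases}1&\text{if $x$ is a hit,}\\(1-2\varepsilon)\kappa&\text{otherwise.}\end{cases}\tag{12}$$

Let $\mathcal U=\{(i,z):0\le i\le\kappa L-1,\ z\in\Lambda_i\}$. Then $|\mathcal U|\le R\kappa L$, and $\mathcal U$ contains the pair $(\lfloor\tau_u(x)\rfloor,x\bmod P)$ of every hit.

*Step 1: a reference clock.* Put $v=(1-3\varepsilon)\kappa$ and $a_u(x)=vx-\tau_u(x)$. By our assumption, $a_u(L)-a_u(0)\ge\varepsilon\kappa L$. By (12), $a_u$ increases only at hits, and by at most $v-1$ each time.

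Call $x$ a **record** if $a_u(x+1)>\max_{y\le x}a_u(y)$. Each forward row has at least $\varepsilon L$ records, all of them hits. Their pairs are distinct and form a set $Y_u\subseteq\mathcal U$. Put $Y_u=\emptyset$ for the other rows.

By Cauchy–Schwarz, two independent random forward rows share on average at least $(\varepsilon L)^2/|\mathcal U|\ge2\gamma L$ pairs. So there is a forward row $u_0$ with $\mathbb E_u|Y_u\cap Y_{u_0}|\ge\gamma L$. Define the reference clock

$$\bar\tau(x)=vx-\max_{y\le x}a_{u_0}(y).$$

Its increments lie in $[1,v]$, and it is within $\kappa$ of $\tau_{u_0}(x)$ at every record of $u_0$.

Say that a forward row $u$ **meets** the reference at $x$ if, for some integer $o$ with $0\le x+oP<L$,

$$|\tau_u(x+oP)-\bar\tau(x)|\le\kappa+1.$$

Each pair in $Y_u\cap Y_{u_0}$ gives a different meeting place. A random row $u$ thus has at least $\gamma L$ meeting places on average.

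*Step 2: choice of a scale.* For $s\in[k]$, let $E_s$ be the set of places $x$ for which some $(i,x\bmod P)\in\mathcal U$ satisfies

$$C_s/4\le|i-\bar\tau(x)|<C_{s+1}/4.$$

The reference clock advances by at least $P$ over $P$ places. Each pair in $\mathcal U$ therefore accounts for at most one $(x,s)$, and $\sum_s|E_s|\le R\kappa L$. Fix $s$ with $|E_s|\le\varepsilon\gamma L/8$. Write $E=E_s$ and $C=C_s$, and note that $C\ge160\kappa$.

Let $\mathcal X$ be the union of all intervals of places in which $E$ has density at least $\varepsilon$. A minimal subfamily with the same union covers each place at most twice. Hence $|\mathcal X|\le2|E|/\varepsilon\le\gamma L/4$.

Divide the places into consecutive **frames** of length $NC$, and group these into **stretches** of $h$ frames. Both lengths divide $P$. In a frame $F$ beginning at $x_F$, the **slot** of site $\omega$ is $[x_F+\omega C,\ x_F+(\omega+1)C)$. Let $X_F$ be the set of sites whose slots lie in $\mathcal X$. Then

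$$\mathbb E_F|X_F|/N\le\gamma/4.\tag{13}$$

*Step 3: gaps between meetings.* Suppose $u$ meets the reference at two places $x_1<x_2$ of one stretch, and a frame $F$ lies strictly between them. We show that $S_u(j)\subseteq X_F$ for some $j$.

Let $o_1,o_2$ be the integers belonging to the two meetings. We have $\bar\tau(x_2)-\bar\tau(x_1)\le\kappa hNC$, and the increments of $\tau_u$ are at least 1. Hence

$$|o_2-o_1|P\le(\kappa+1)hNC+2\kappa+2<P,$$

so $o_1=o_2=:o$.

For $x_1\le x\le x_2$ define the lag $\lambda(x)=\tau_u(x+oP)-\bar\tau(x)$. Both clocks are increasing, so

$$|\lambda(x)|\le\kappa hNC+\kappa+1<C_{s+1}/4-1.$$

It follows that

$$x\in E\quad\text{whenever $x+oP$ is a hit and }|\lambda(x)|\ge C/4+1.\tag{14}$$

Also, (12) gives

$$\lambda(x+1)-\lambda(x)\ge g_u(x+oP+1)+\varepsilon\kappa-\kappa\,\mathbf 1[x+oP\text{ is a hit}].\tag{15}$$

Let $j=\lfloor x_F/P\rfloor+o$, take $\omega\in S_u(j)$, and put $y=x_F+\omega C$. By (10) and (15), $\lambda(y)-\lambda(y-1)\ge C-\kappa$. One of two cases must occur.

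- If $\lambda(y)\ge(C-\kappa)/2$, put $y_1=y$. Let $y_2$ be the first later place with $\lambda(y_2)<C/4+1$.
- If $\lambda(y-1)\le-(C-\kappa)/2$, put $y_2=y-1$. Let $y_1$ be least such that $\lambda\le-C/4-1$ throughout $[y_1,y_2]$. By (15), $\lambda(y_1)\ge-C/4-1-\kappa$.

These places lie in $(x_1,x_2]$, because $|\lambda|\le\kappa+1$ at $x_1$ and $x_2$. In both cases $|\lambda|\ge C/4+1$ on $[y_1,y_2)$, and

$$\lambda(y_2)-\lambda(y_1)\le-C/4+3\kappa/2+1\le-C/5.$$

Summing (15) and applying (14), we obtain

$$|E\cap[y_1,y_2)|\ge\varepsilon(y_2-y_1)+\frac C{5\kappa}\ge\varepsilon(y_2-y_1+2C).$$

The smallest interval containing both $[y_1,y_2)$ and the slot of $\omega$ has length at most $y_2-y_1+2C$. It therefore lies in $\mathcal X$, and $\omega\in X_F$ as required.

*Step 4: counting.* By Step 1, row $u$ meets the reference in frame $F$ for at least a fraction $\gamma$ of all pairs $(u,F)$. For each row and each stretch, discard the first and the last frame containing a meeting. A fraction of at least $\gamma-2/h\ge3\gamma/4$ remains.

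By Step 3, every remaining pair has $S_u(j)\subseteq X_F$ for some $j$. By (4) and (13), the fraction of such pairs is at most $\gamma/4+\eta\le\gamma/2$. This is the desired contradiction. Every admissible plan thus takes time at least

$$(1-4\varepsilon)\kappa Lb\ge(1-5\varepsilon)\kappa n.\tag{16}$$

To pass from $\beta=1$ to any fixed rational $\beta$, choose $M$ so that $\beta\rho M$ is also an integer, and multiply the matrix by $\beta$. All treatment times are then multiplied by $\beta$. After renaming $\varepsilon$, the bounds (11) and (16) give our main theorem.

**Theorem 7.1** *Fix positive rationals $\beta$, $\rho$ and $\varepsilon$. For matrices with $(1-\varepsilon)\rho B\le A\le\rho B$, it is NP-hard to distinguish the following cases.*

*(1) Some grid sweep with integer weights has treatment time at most $(1+\varepsilon)(1+\rho)B$.*

*(2) Every sweep has treatment time at least $(1-\varepsilon)(1+\sqrt\rho)^2B$. The same bound holds for every crossing plan if $\rho\le1$, and for every plan if $\rho\le1/4$.*

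All entries are at most $A\le\rho\beta n$, so the hardness holds for unary input. For $\rho=1$, the ratio of the two bounds tends to 2 as $\varepsilon\to0$.

One further row gives the same ratio when the end positions are free. Carry out the construction with $\rho=1/4$ and with $\beta'=\varepsilon\beta$ in place of $\beta$. Append $4n$ zero columns, and add a last row whose $5n$ entries all equal $T=\beta'n/4$.

In the aligned case, keep the new row fully open. By (11), the treatment time for the factor $\beta$ is at most $(1+5\varepsilon)\beta n$.

In the scattered case, consider a plan with travel less than $2n$. The leaves of the new row must visit $0$ and $5n$ respectively, so $(2n,3n)$ is always exposed. The beam-on time is therefore $T$. Delete the new row and truncate all positions at $n$. By (16), the travel $L'$ of the resulting plan satisfies

$$T+\beta'L'\ge(1-5\varepsilon)\tfrac94\beta'n,$$

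so $L'\ge(2-12\varepsilon)n$. Every plan thus has treatment time at least $(2-12\varepsilon)\beta n$. Together with Corollary 3.2, this yields the following.

**Corollary 7.2** *Fix a rational $\beta>0$ and assume $\mathrm P\ne\mathrm{NP}$.*

*(1) The best polynomial-time approximation factor for the treatment time of crossing plans is exactly 2. If $1/\beta$ is an integer, it is also exactly 2 for crossing grid plans. Both statements hold for sweeps as well.*

*(2) With free end positions, no factor below 2 is achievable in polynomial time, either for grid plans or for arbitrary plans.*

None of the lower bound arguments uses constraint (1). The hardness results therefore also hold for collimators that permit interleaf motion.

## 8 Conclusion and Further Research

When the leaves cross the field and may stop anywhere, minimal beam-on time determines treatment time up to the interval between $A+B$ and $(\sqrt A+\sqrt B)^2$. For every fixed ratio $A/B\le1$, no polynomial algorithm can narrow this interval by a constant factor unless P = NP. For every fixed $\beta$, the resulting approximation factor 2 is optimal. When leaves are confined to column boundaries, the factor $2+\beta$ is achievable for crossing plans, and Theorem 5.1 shows that no constant factor works for all $\beta$.

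Several questions remain open.

- For crossing grid plans, the exact dependence of the best factor on $\beta$ is unknown when $1/\beta$ is not an integer.
- For free end positions and fixed $\beta$, we do not know whether a constant factor is achievable for all matrices. The guarantee of Section 3 depends on the width over which a row is modulated.
- Our model has no fixed overhead per set-up. The sweep of Section 3 may use many short pulses, so such an overhead would call for a different balance.
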